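\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\begin{center}
{\Large Minimax Regret of Online $k$-Means with Unbounded Quadratic Loss}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We study online $k$-means, $k\geq 2$, in a Hilbert space $\mathbb{H}$. In each round $t=1,\dots,T$ the player chooses a distribution over sets $\Gamma\subset\mathbb{H}$ of at most $k$ centers. Nature, which may see this distribution, then picks an outcome $\omega_t\in\mathbb{H}$. A set has loss $\ell(\Gamma,\omega_t)=\min_{\gamma\in\Gamma}\|\omega_t-\gamma\|^2$, and the player is charged its expected value $h_t$. The regret is
\[
R_T=\sum_{t=1}^T h_t-\min_{|\Gamma|\leq k}\sum_{t=1}^T\ell(\Gamma,\omega_t).
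\]
The player is given no bound on $D=\max_t\|\omega_t\|$. We ask how the smallest achievable regret depends on $T$, $k$ and the dimension.

For $\mathbb{H}=\mathbb{R}^d$ this is vector quantization of an individual sequence, and for a reproducing kernel space it is kernel $k$-means. Statistical clustering is the special case of i.i.d.\ outcomes: the set played in a random round has expected excess risk at most $\E R_T/T$.

The game goes back to Dasgupta \cite{dasgupta}. For outcomes in a known cube, Cohen-Addad et al.\ \cite{cgkr} obtain regret $\sqrt{T}$ times a polynomial in $k$, $d$ and $\ln T$. For a known radius, the general tools of \cite{rst} remove the dimension but leave powers of $\ln T$. Dimension reduction and running means are applied to the game in \cite{glwz}. Unbounded sequences are treated in \cite{bimd}, with more than $k$ centers and a constant factor in front of the optimal loss. In the i.i.d.\ case on the unit ball, the excess risk was reduced from $O(k/\sqrt T)$ \cite{bdl}, through \cite{ac}, to $O(\sqrt{k\ln k/T})$ \cite{cls}. The best lower bound known to us is $\Omega(\sqrt{k/T})$, due to Bartlett, Linder and Lugosi \cite{bll}. It gives $R_T=\Omega(\sqrt{kT})$ for $k\geq3$, $\dim\mathbb{H}\geq\ln k$ and all large $T$. This leaves two questions: whether adversarial outcomes cost extra powers of $\ln T$, and whether the factor $\ln k$ is necessary.

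In this paper we answer both. We give an algorithm with regret $O(D^2\sqrt{kT\ln k})$ on every sequence, in any dimension and without knowledge of $D$. The minimax order for fixed $k\geq3$ is therefore exactly $\sqrt T$. We then prove that the factor $\sqrt{\ln k}$ is necessary up to a power of $\ln\ln k$, even for i.i.d.\ outcomes. In particular, no learning rule attains the rate $\sqrt{k/T}$ of \cite{bll} uniformly in $k$ and $T$. The new lower bound concerns one horizon for each $k$, and we do not close the $\ln\ln k$ gap. The algorithm takes exponential time; by the reduction in \cite{cgkr}, polynomial time is not to be expected.

We borrow one device from the method of Korotin, V'yugin and Burnaev \cite{kvb} for unbounded quadratic loss. They set the learning rate from a running bound $B$, argue about a projected point for which this bound is valid, and pay separately for the overshoot. We use the running bound to remove the knowledge of $D$. A projection and an overshoot also appear in the sampling procedure that produces our accurate experts.

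The experts are built from \emph{scripts}. A script is a string of $T$ symbols, each of which is a blank or a pair $(j,b)\in\{1,\dots,k\}\times\{\text{on},\text{off}\}$. It maintains centers $\gamma^1,\dots,\gamma^k$, initially equal to $0$ and switched off. If its $t$-th symbol is $(j,b)$, then after round $t$ it updates the center $j$ and switches it to the state $b$. The $u$-th update of a center is
\[
\gamma^j\leftarrow\big((u-1)^2\gamma^j+(2u-1)\,\omega_t\big)/u^2 .
\]
The script predicts the set of centers that are on, or $\{0\}$ if there are none.

Put $\kappa=\ln(4k)$ and $L=\max\big(0,\lfloor\frac12\log_2\frac{T}{k\kappa}\rfloor\big)$. An expert is a tuple $\sigma=(\sigma^1,\dots,\sigma^L)$ whose entries are scripts or the word ``copy''. At level $0$ it predicts $\{0\}$. At level $a\geq1$ it predicts as the script $\sigma^a$ does, or repeats level $a-1$ if $\sigma^a$ is ``copy''. Let $l_t^a(\sigma)$ be the loss of level $a$ and let $g_t^a=l_t^a-l_t^{a-1}$. Under the prior $Q$ the entries are independent, and $\sigma^a$ is ``copy'' with probability $1/2$. Otherwise its symbols are independent, each being a uniformly random pair with probability $k2^a/T\leq1/2$ and a blank with the remaining probability. We write $\KL_a$ for the relative entropy between the marginals on $(\sigma^1,\dots,\sigma^a)$.

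\begin{algorithm}[!htb]
\SetKwInOut{Input}{Parameters}
\Input{horizon $T$, number of centers $k$, absolute constant $A\geq8$.}
$B\leftarrow0$; $t_0\leftarrow1$\;
\For{$t=1,\dots,T$}{
\eIf{$B=0$}{Player predicts $\{0\}$\;}{
$\eta_a\leftarrow\big[AB^2\big(2^{L-17a/16}+2^{(L-a)/2}\big)\big]^{-1}$ for $a=1,\dots,L$\;
$w_t\leftarrow\arg\min\limits_w\sum\limits_{a=1}^L\Big[\eta_a^{-1}\KL_a(w\|Q)+\sum\limits_{\tau=t_0}^{t-1}\E_w\big(g_\tau^a+\eta_a(g_\tau^a)^2\big)\Big]$\;
Player draws $\sigma\sim w_t$ and uses its prediction of level $L$\;}
Nature picks $\omega_t$, and every script executes its $t$-th symbol\;
\If{$\|\omega_t\|>B$}{$B\leftarrow\sqrt2\,\|\omega_t\|$; $t_0\leftarrow t+1$\;
Every script resets its centers, switches and update counts\;}
}
\caption{online $k$-means without a bound on the outcomes.}
\label{alg}
\end{algorithm}

The algorithm reweighs the experts exponentially, with one learning rate per level. Levels are used in this way in algorithmic chaining \cite{cggg} and multilevel entropic regularization \cite{aa}, and the quadratic correction follows \cite{cms}. A typical script of level $a$ labels about $k2^a$ outcomes and uses their centroids, as in \cite{iki}. With independent sampling, the analysis would charge every level the same amount and lose a factor $\ln T$. Two observations remove it. First, the samples can be steered so that their errors cancel, in the spirit of the self-balancing walk \cite{als}. Second, a center that captures an outcome of another cluster lowers the loss, and this gain pays for the variance it creates.

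\begin{theorem}\label{upper}
For a sufficiently large absolute constant $A$, Algorithm \ref{alg} has regret $R_T=O\big(D^2\sqrt{kT\ln k}\big)$ on every sequence of outcomes.
\end{theorem}

\begin{proof}
Until the last paragraph, the constants in the estimates are absolute and do not depend on $A$.

\emph{The running bound.} All centers have norm at most $B$. If round $t$ raises $B$ to $B^\dagger=\sqrt2\|\omega_t\|$, then $h_t\leq4\|\omega_t\|^2\leq4((B^\dagger)^2-B^2)$. Such rounds cost at most $8D^2$ in total. The other rounds form phases with constant $B$. The phase with $B=0$ costs nothing, and the values $B^2$ of the remaining phases sum to at most $4D^2$. By scaling, it suffices to bound the regret within one phase with $B=1$.

From now on $t$ runs over this phase. All points lie in the unit ball and all losses lie in $[0,4]$. If $L=0$, the regret is at most $T\leq2\sqrt{k\kappa T}$, so we assume $L\geq1$.

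\emph{The weights.} Let $F_t$ be the function minimized in round $t$. Its minimizer has full support, so $F_t(w)-F_t(w_t)=\sum_a\eta_a^{-1}\KL_a(w\|w_t)$. We have $\eta_a|g_t^a|\leq1/2$, and $e^{-x-x^2}\leq1-x$ for $x\leq1/2$. Since $g_t^a$ depends only on $\sigma^1,\dots,\sigma^a$, the variational formula for relative entropy gives
\[
\E_w\big(g_t^a+\eta_a(g_t^a)^2\big)+\eta_a^{-1}\KL_a(w\|w_t)\geq-\eta_a^{-1}\ln\big(1-\eta_a\E_{w_t}g_t^a\big)\geq\E_{w_t}g_t^a .
\]
Summing over $a$, we get $\min F_{t+1}-\min F_t\geq h_t-\|\omega_t\|^2$. Summing over $t$, we get for every distribution $P$ on experts
\begin{equation}\label{weights}
\sum_th_t\leq\sum_t\E_Pl_t^L+\sum_{a=1}^L\Big[\eta_a^{-1}\KL_a(P\|Q)+\eta_a\sum_t\E_P(g_t^a)^2\Big].
\end{equation}
The rest of the proof constructs $P$. It may depend on the whole sequence, which we regard as fixed.

\emph{Running means.} Take an optimal set for the phase. Let $\mathrm{OPT}$ be its loss, $j_t$ the cluster of $\omega_t$, and $n_j$ the size of cluster $j$. Let $\mu_t^j$ be the mean of the outcomes of cluster $j$ before round $t$, or $0$ if there are none. Put $y_t=\|\omega_t-\mu_t^{j_t}\|^2$. When $\omega_t$ joins $n$ earlier points, their sum of squared deviations from the mean grows by $\frac n{n+1}y_t\geq y_t-\frac4{n+1}$. Hence
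\begin{equation}\label{means}
\sum_ty_t\leq\mathrm{OPT}+8\sum_j\sqrt{n_j}\leq\mathrm{OPT}+8\sqrt{kT}.
\end{equation}

\emph{A random script.} Fix a level $a\geq1$. Put $m=2^a$, $r=m^{-1/8}$ and $s=\lceil T/(km^2)\rceil\leq2T/(km^2)$. Cut each cluster, in the order of arrival, into blocks of sizes $s,3s,5s,\dots$. Cluster $j$ has $m_j=\lfloor\sqrt{n_j/s}\rfloor$ complete blocks, and $\sum_jm_j\leq\sqrt{kT/s}\leq km$. We select one round in each complete block, independently for different clusters.

Consider one cluster $j$. Let $\overline\omega_u$ and $\Sigma_u\preceq I$ be the mean and the covariance operator of its block $u$. Let $\Pi_u$ be the projection onto the ball of radius $u^{7/4}$. Starting from $e_0=0$, select the round $t_u=t$ of block $u$ with conditional probability
\[
\frac1{(2u-1)s}\Big(1-\frac{\langle\Pi_ue_{u-1},\,\omega_t-\overline\omega_u\rangle}{2u^{7/4}}\Big).
\]
These numbers sum to one, and the projection keeps the bracket in $[0,2]$. Put $\Delta_u=(2u-1)(\omega_{t_u}-\overline\omega_u)$ and $e_u=e_{u-1}+\Delta_u$.

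The script updates center $j$ in the rounds $t_u$, and is blank in all rounds not selected for any cluster. After $u$ updates, center $j$ equals the mean of the first $u$ blocks plus $e_u/u^2$. For $a=L$ every update switches the center on. For $a<L$ the $u$-th update switches it on if $u\geq1/r$ and $\|e_u\|\leq ru^2$, and off otherwise.

Let $P_a$ be the law of this script and $Q_a$ the prior law of $\sigma^a$. A script in the support of $P_a$ has probability at most $\prod_j\prod_{u\leq m_j}\frac2{us}$ under $P_a$. Under $Q_a$ it has probability at least $\frac12e^{-2km}(2kms)^{-\sum_jm_j}$. As $m^{m_j}/m_j!\leq e^m$, we obtain
\begin{equation}\label{kl}
\KL(P_a\|Q_a)\leq\ln2+km(\kappa+3).
\end{equation}

\emph{The sampling error.} Let $S_u=\frac{2u-1}{2u^{7/4}}\Sigma_u$, so that $0\preceq S_u\preceq u^{-3/4}I$. Write $\E_u$ for the expectation given the earlier selections. The selection rule gives
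\[
\|\Delta_u\|\leq4u,\qquad\E_u\Delta_u=-S_u\Pi_ue_{u-1},\qquad\E_u[\Delta_u\otimes\Delta_u]\preceq8u^{11/4}S_u .
\]
In particular, $\E_u\langle e_{u-1},\Delta_u\rangle\leq0$, whence $\E\|e_u\|^2=O(u^3)$. The inequality
\[
\|e+\Delta\|^4\leq\|e\|^4+4\|e\|^2\langle e,\Delta\rangle+10\|e\|^2\|\Delta\|^2+2\|\Delta\|^4
\]
then gives $\E\|e_u\|^4=O(u^6)$.

Next, $\E_ue_u=(I-S_u)e_{u-1}+z_u$, where $z_u=S_u(e_{u-1}-\Pi_ue_{u-1})$ accounts for the overshoot. It has norm at most $u^{-3/4}\|e_{u-1}\|$ and vanishes unless $\|e_{u-1}\|>u^{7/4}$. The fourth moment bound therefore yields
\[
\E\|z_u\|=O(u^{-3/4+6-21/4})=O(1),\qquad\E\big[\|z_u\|\,\|e_{u-1}\|\big]=O(u^{7/4}).
\]
The first estimate implies $\|\E e_u\|=O(u)$. By the second, $M_u=\E[e_u\otimes e_u]$ satisfies
\[
M_u\preceq(I-S_u)M_{u-1}(I-S_u)+8u^{11/4}S_u+O(u^{7/4})I .
\]
Since $(I-S_u)^2+S_u\preceq I$, we get $\|M_u\|\leq\max(\|M_{u-1}\|,8u^{11/4})+O(u^{7/4})$. Thus $\|M_u\|=O(u^{11/4})$, whereas uniform selection would only guarantee $O(u^3)$.

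\emph{One center in one round.} Let $\gamma_t^j$ be center $j$ in round $t$, and let $i=i_t^j$ be the number of blocks of cluster $j$ completed before this round. The center has been updated $i$ or $i+1$ times. Suppose $i\geq1$. The update number $i+1$ moves the center by at most $4/(i+1)$. The means of the first $i$ blocks and, if it exists, of the first $i+1$ blocks are within $4/(i+1)$ of $\mu_t^j$. Hence $\xi=\gamma_t^j-\mu_t^j$ is within $8/(i+1)$ of $e_i/i^2$. Define
\[
d_t^j=\|\omega_t-\gamma_t^j\|^2-\|\omega_t-\mu_t^j\|^2=\|\xi\|^2-2\langle\omega_t-\mu_t^j,\xi\rangle,
\]
and let $\chi_t^j$ be the indicator that the center is off. The vector $\omega_t-\mu_t^j$ is not random, so the moment bounds above give
\begin{equation}\label{one}
\E d_t^j\leq\frac{O(1)}{i+1},\qquad\E(d_t^j)^2\leq\frac{O(1)}{(i+1)^{5/4}},\qquad\E\chi_t^j\leq\frac{O(r^{-3})}{(i+1)^{3/2}}.
\end{equation}
For the third bound, note that $\E\chi_t^j=O(r^{-4}(i+1)^{-2})$. This is trivial if $i<1/r$, and otherwise it is Markov's inequality for $\|e_i\|^4$ and $\|e_{i+1}\|^4$. We then use $x\leq x^{3/4}$ on $[0,1]$. All three bounds hold trivially for $i=0$.

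Denote by $\lambda_t^a$ the loss of the random script of level $a$. Then $\lambda_t^a\leq\|\omega_t-\mu_t^j\|^2+d_t^j+4\chi_t^j$ for every $j$. We claim that for $a<L$, whenever center $j$ is on in round $t$,
\begin{equation}\label{on}
|d_t^j|\leq20r\qquad\text{and}\qquad\E\lambda_t^L\leq\|\omega_t-\mu_t^j\|^2+O(r).
\end{equation}
Indeed, the switching rule gives $i+1\geq1/r$ and $\|\xi\|\leq r+4/(i+1)\leq5r$, which proves the first bound. The second is an inequality between nonrandom numbers. At level $L$ the cluster has some number $i'\geq i$ of completed blocks, and its center can be off only if $i'=0$. So (\ref{one}) at level $L$ bounds the difference by $O(1/(i'+1))=O(r)$.

\emph{Summation over rounds.} At most $(2i+1)s$ rounds of a cluster have $i_t^{j_t}=i$. By concavity, for $1\leq\theta\leq3/2$,
\[
\sum_t(i_t^{j_t}+1)^{-\theta}=O\Big(s\sum_j(m_j+1)^{2-\theta}\Big)=O(Tm^{-\theta}).
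\]
Write $\lambda_t^a=y_t+\alpha_t-\beta_t$, where $\alpha_t=d_t^{j_t}+4\chi_t^{j_t}$. Then $0\leq\beta_t\leq8$, and (\ref{one}) implies
\begin{equation}\label{alpha}
\sum_t(\E\alpha_t)_+=O(T/m),\qquad\sum_t\E\big(\alpha_t^2+\chi_t^{j_t}\big)=O(Tm^{-9/8}).
\end{equation}

It remains to control $\beta_t$. Define the gain of level $a$ as $G_a=\sum_t(y_t-\E\lambda_t^a)$. Put $G=\max_{1\leq a\leq L}G_a$ and $V=G_++T2^{-L}$. By (\ref{alpha}),
\[
\sum_t\E\beta_t\leq G+O(T/m),\qquad G\geq G_L\geq-O(T2^{-L}).
\]
The numbers $v_t=(y_t-\E\lambda_t^L)_+$ satisfy $\sum_tv_t=G_L+\sum_t(\E\lambda_t^L-y_t)_+=O(V)$, again by (\ref{alpha}).

Let $a<L$ and suppose that center $j_t$ is on. Let $j$ be the center that attains $\lambda_t^a$. Applying (\ref{on}) to $j_t$ and $j$, we find
\[
\beta_t=y_t+d_t^{j_t}-\|\omega_t-\mu_t^j\|^2-d_t^j\leq v_t+O(r).
\]
So in all cases $\beta_t^2\leq8v_t+O(r)\beta_t+64\chi_t^{j_t}$, and $\sum_t\E\beta_t^2=O(Tm^{-9/8}+V)$. For $a=L$ the same bound follows from $\beta_t^2\leq8\beta_t$. Together with (\ref{alpha}), this gives
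\begin{equation}\label{variance}
\sum_t\E(\lambda_t^a-y_t)^2=O\big(T2^{-9a/8}+V\big).
\end{equation}
It holds for $a=0$ as well, with $\lambda_t^0=\|\omega_t\|^2$.

\emph{Conclusion.} Let the level $a^*$ attain $G$. Under $P$, draw $\sigma^a\sim P_a$ independently for $a\leq a^*$, and use ``copy'' for $a>a^*$. Then $\sum_t\E_Pl_t^L=\sum_ty_t-G$, and $\KL_a(P\|Q)=O(k\kappa2^a)$ by (\ref{kl}). By (\ref{variance}), $\sum_t\E_P(g_t^a)^2\leq C(T2^{-9a/8}+V)$ for an absolute constant $C$. The learning rates satisfy
\[
\sum_a\eta_a^{-1}2^a=O(A2^L),\qquad\sum_a\eta_a2^{-9a/8}=O(2^{-L}),\qquad\sum_a\eta_a\leq4/A .
\]
Fix $A\geq\max(8,4C)$. Then (\ref{weights}) and (\ref{means}) yield
\[
\sum_th_t-\mathrm{OPT}\leq8\sqrt{kT}+(V-G)+O\big(k\kappa2^L+T2^{-L}\big).
\]
Finally, $V-G=O(T2^{-L})$, and $2^L$ is within a factor $2$ of $\sqrt{T/(k\kappa)}$. The right side is $O(\sqrt{kT\ln k})$.
\end{proof}

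For the lower bound we need many overlapping tight clusters, with no larger cluster equally tight. The lines of a random linear code have this property. The device of covering a random subset by small sets that lie inside it is familiar from the VC dimension of unions \cite{ea}.

\begin{theorem}\label{lower}
Let $k$ be sufficiently large, $\dim\mathbb{H}\geq k\ln k$ and $T=\lfloor k\ln k/(\ln\ln k)^8\rfloor$. There is a random distribution on the unit sphere such that every rule that selects $k$ centers from at most $T$ independent draws has expected excess risk at least $1/(10\ln\ln k)$. Consequently, for every player there is a sequence with $D=1$ and
\[
R_T\geq\frac T{10\ln\ln k}=\Omega\Big(\frac{\sqrt{kT\ln k}}{(\ln\ln k)^5}\Big).
\]
\end{theorem}

\begin{proof}
For a power of two $q$, put $b=q\log_2q$ and $\nu=cb$, where $c=2^{25}$. Take the largest such $q$ with $q^\nu\leq k$, and let $\delta=1/\ln q$. Then $\ln k=\Theta(q\ln^2q)$ and $\delta\geq1/\ln\ln k$. We write $|x|$ for the Hamming weight.

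\emph{The code.} We first find a linear subspace $\mathcal C\subset\mathbb F_q^\nu$ such that
\begin{enumerate}
\item[(i)] it contains at least $e^b/(2q)$ pairwise nonproportional words of weight $b$;
\item[(ii)] each of its nonzero words has weight above $(1-2\delta)b$;
\item[(iii)] any linearly independent $x,y\in\mathcal C$ have $|x|+|y|+|x-y|>3(1+6\delta)b$.
\end{enumerate}
There are $W=\binom\nu b(q-1)^b\geq(c(q-1))^b$ words of weight $b$. Choose an integer $p$ with $e^b\leq Wq^{-p}<qe^b$, and let $\mathcal C$ be the kernel of a uniformly random $p\times\nu$ matrix. A nonzero word lies in $\mathcal C$ with probability $q^{-p}$, and these events are independent for two nonproportional words. By Chebyshev's inequality, (i) holds with probability $1-o(1)$.

Up to weight $b$, the number of words grows by a factor of at least $q$ from each weight to the next. So (ii) fails with probability at most $2q^{-2\delta b}Wq^{-p}\leq2qe^{-b}=o(1)$.

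For (iii), a coordinate of a pair $(x,y)$ contributes $0$ to $|x|+|y|+|x-y|$ in one way, $2$ in at most $3q$ ways, and $3$ in at most $q^2$ ways. Let $\theta=(cq^2)^{-1/3}$. For large $q$ the number of pairs that violate the inequality is at most
\[
\theta^{-3(1+6\delta)b}\big(1+3q\theta^2+q^2\theta^3\big)^\nu\leq(cq^2)^{(1+6\delta)b}e^{2b}.
\]
We multiply by $q^{-2p}\leq q^2e^{2b}(c(q-1))^{-2b}$ and see that (iii) fails with probability at most $\exp\big(b(16-\ln c+o(1))\big)=o(1)$. Hence $\mathcal C$ exists.

\emph{The points.} Since $|\mathcal C|\leq k$, there is a disjoint union $X$ of copies of $\mathcal C$ whose size $N$ lies between $400qk$ and $401qk\leq k\ln k$. We realize $X$ as a set of unit vectors in $\mathbb H$. Words $x,y$ of one copy have inner product $e^{-|x-y|/b}$, and different copies are orthogonal. This is possible because the kernel is a product over coordinates of positive semidefinite kernels. By a line we mean an affine line, with $q$ points, inside one copy.

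Put $\rho=(1-\delta/2)/e$. By (ii), distinct points have inner product at most $e^{2\delta-1}\leq\rho+\delta$. By (ii) and (iii), three distinct points not on a line have average inner product at most $(2e^{2\delta}+e^{-6\delta})/(3e)\leq\rho$.

If $S\subset X$ has more than $q$ points, three random distinct points of $S$ lie on a line with probability at most $(q-2)/(|S|-2)\leq q/|S|$. So for every $S$ the average inner product of its distinct points is at most $\rho+\delta q/|S|$. For every $\gamma\in\mathbb H$ and nonempty $S$ we obtain
\[
\sum_{x\in S}\big(1-\|x-\gamma\|^2\big)\leq\frac1{|S|}\Big\|\sum_{x\in S}x\Big\|^2\leq1+\delta q+\rho|S|\leq2\delta q+\rho|S| .
\]
Now let $U\subset X$ have at least $N/2$ points and let $|\Gamma|\leq k$. We split $U$ by the nearest center and get
\begin{equation}\label{uniform}
\frac1{|U|}\sum_{x\in U}\ell(\Gamma,x)\geq1-\rho-\frac\delta{100}.
\end{equation}

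\emph{The distribution.} Include each point of $X$ in a set $Z$ independently with probability $\pi=\delta^3$. The outcomes are drawn uniformly from $Z$, or from $X$ if $Z$ is empty. By Chebyshev's inequality, $|Z|\geq\pi N/2$ with probability $1-O(\delta^2)$.

Fix $J=\lceil\pi^{1-q}/\delta\rceil$ directions of weight $b$, which (i) allows for large $q$. Call a line in one of these directions full if it lies in $Z$. The $J$ lines through a point share no other point. So, given that a point is in $Z$, it lies on no full line with probability at most $\exp(-J\pi^{q-1})\leq1/q$. The expected number of full lines is $JN\pi^q/q=O(\delta^2k)$. By Markov's inequality, there are fewer than $k$ of them with probability $1-O(\delta^2)$.

In that case take as centers the origin and the centroids of all full lines; otherwise take only the origin. Every point then has loss at most $1$. Distinct points of a full line have inner product $1/e$, so their squared distance to its centroid is at most $1-1/e$. It follows that the expected optimal risk is at most $1-1/e+O(\delta^2)$.

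\emph{The player.} Suppose that at most $T$ outcomes have been observed. The next one repeats an earlier outcome with probability at most $2T/(\pi N)+O(\delta^2)=O(\delta^2)$. The law of $Z$ is invariant under all permutations of $X$. Hence, given the past and given that the next outcome is new, it is uniform on the unseen points of $X$, of which there are at least $N/2$. By (\ref{uniform}), any rule has expected loss at least $1-\rho-\delta/100-O(\delta^2)$. Its expected excess risk is thus at least
\[
\frac\delta{2e}-\frac\delta{100}-O(\delta^2)\geq\frac\delta{10}\geq\frac1{10\ln\ln k}.
\]
We apply this to each of the $T$ rounds. The best set in hindsight loses no more than the set of minimal risk, so $\E R_T\geq T/(10\ln\ln k)$, and some sequence has at least this regret.
\end{proof}

\end{document}
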